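# Online Fractional Programming at Rate 1/R for Polyhedral Markov Decision Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A controller runs a K-state system over frames of variable length. On each frame it sees an i.i.d. event of unknown distribution and takes an action that determines the frame length, a vector of bounded penalties, and the transition probabilities. One time average must be minimized under constraints on the others. Neely solved a relaxation of this problem, in which the state is freely chosen, with error $O(R^{-1/3})$ after $R$ frames. Later work gives $O(R^{-1/2})$ in special cases. We reduce the error of the expected averages to $O(1/R)$, with an instance-dependent constant, on every feasible polyhedral system. This class includes all systems with finitely many events and actions. No Slater, nondegeneracy, or unichain condition is needed, and the rate also holds on the actual Markov system if its states communicate. The rate $1/R$ is optimal, and without the polyhedral property no rate $o(R^{-1/2})$ can be guaranteed. If the sample averages of a communicating polyhedral system must also converge to optimal values with probability 1, we obtain a dichotomy. Either $1/R$ remains attainable, or the attainable rates are exactly those of larger order than $(\log R)/R$.**

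***Index Terms*— Convergence time, constrained Markov decision problems, opportunistic scheduling, online learning**

## I. Introduction

We study the Markov decision systems of Neely [1]. Time is divided into frames $r\in\{0,1,2,\ldots\}$, and frame $r$ starts in a state $k[r]\in\{1,\ldots,K\}$. The controller sees this state and an event $\omega[r]\in\Omega$, and picks an action $\alpha[r]\in\mathcal A(k[r],\omega[r])$. Known bounded functions of the state, event, and action determine:

1) The frame size $T[r]$.
2) The penalties $y_0[r],\ldots,y_L[r]$.
3) The probabilities $P_1[r],\ldots,P_K[r]$ of the next state.

The events are i.i.d. with an unknown distribution $p$. Write $\overline y_l[R]=\frac1R\sum_{r<R}\mathbb E[y_l[r]]$, and use the same notation for other processes. Given constants $c_l$, the long run problem is:

$$\text{Minimize: }\ \overline y_0/\overline T\qquad\text{Subject to: }\ \overline y_l/\overline T\le c_l\quad\forall l\in\{1,\ldots,L\}\tag{1}$$

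Let $\theta^*$ be its optimal value, defined precisely in Section II.

In the *actual system*, the state follows the transition probabilities. In the *virtual system* of [1], the controller chooses $k[r]$ before it sees $\omega[r]$, and must drive the averages of $h_k[r]=1_{\{k[r]=k\}}-P_k[r]$ to zero. For both systems define

$$err[R]=\max\left\{\frac{\overline y_0[R]}{\overline T[R]}-\theta^*,\ \ \max_{l\ge1}\left(\frac{\overline y_l[R]}{\overline T[R]}-c_l\right),\ \ \max_k|\overline h_k[R]|\right\}\tag{2}$$

A policy is *pathwise optimal* if (2), with sample averages in place of expected averages, tends to 0 with probability 1. It is *convergent* if the sample averages of $T,y_0,\ldots,y_L$ have limits with probability 1. In the actual system $h_k[r]$ is a telescoping term plus a bounded martingale difference. There $|\overline h_k[R]|\le1/R$ always holds, and the sample average of $h_k$ tends to 0 with probability 1.

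The main theorem of [1] concerns the virtual system. For a parameter $V$, it gives an objective gap of $O(1/V)$ and a constraint error of $O(\sqrt{V/R})$. The best choice of $V$ yields $err[R]=O(R^{-1/3})$.

Roughly, a system is *polyhedral* if in each state the achievable expectations of $(T,y,P)$ form a polytope. The polytope depends on $p$ and is unknown. For feasible systems we prove the following.

- On the virtual system, one pathwise optimal algorithm has error $O(\log R/\sqrt R)$ uniformly in $p$, and error $O(1/R)$ whenever the system is polyhedral (Theorem 1).
- On the actual system, error $O(1/R)$ is attainable for every communicating polyhedral system (Theorem 2).
- On such systems, the transitions used by optimal solutions divide the states they visit into closed classes. If some optimal solution stays in one class, a convergent and pathwise optimal policy attains $O(1/R)$. Otherwise, such a policy can attain $O(\rho(R))$ if and only if $R\rho(R)/\log R\to\infty$ (Theorems 2 and 3).
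- The rate $1/R$ cannot be improved, and the polyhedral assumption cannot be dropped (Theorem 4).

The constants in the fast rates depend on $p$, and this is unavoidable. Our algorithms need more computation than those of [1] (see Section IV-D).

### A. Examples of Polyhedral Systems

If the action sets are finite and $p$ has finite support, the achievable expectations form a finite sum of polytopes, which is a polytope.

Continuous events and actions are also possible. Suppose the actions form a bounded polyhedron $\{\alpha:M_k\alpha\le m_k(\omega)\}$ with a fixed matrix $M_k$, as for network flows with random capacities. Suppose $(T,y,P)$ is a function of $(k,\omega)$ plus a linear function of $\alpha$ that depends only on $k$. For every $\omega$, the edges of the outcome polytope are then parallel to vectors from one finite list. Its support function is linear on each cone cut out by the hyperplanes orthogonal to these vectors, and so is the expected support function. Hence the system is polyhedral for every $p$. This is the principle behind fiber polytopes [2].

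### B. Time Sharing Example

Take two states and unit frames. The controller may stay at no cost or switch at cost 1, and may spend at most half of its time in each state. Then $\theta^*=0$. Choosing a state by a fair coin and staying there gives error $O(1/R)$, but violates a constraint on every sample path. A pathwise optimal policy must keep switching. Theorems 2 and 3 determine the cost of this effect in general.

### C. Prior Work on Convergence Rates

For unit frames, Neely [3] obtains convergence time $O(1/\epsilon^2)$ on the virtual system, assuming that Lagrange multipliers exist. The unconditional performance of the actual system is left as a conjecture there. For one state and variable frames, the same order is obtained in [4][5]. The matching converse in [4] lets $p$ vary with the horizon, so it does not conflict with our results. For weakly communicating constrained Markov decision problems with an unknown transition kernel, Yu, Bae, and Lee [6] obtain rate $R^{-1/2}$ up to logarithms under a Slater condition. Their feedback is weaker than ours, because one event here gives information about every state.

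Faster rates are known in other settings. For one wireless link whose arrival rate avoids the vertices of the rate-power curve, [7] gives convergence time $O(\log(1/\epsilon)/\epsilon)$, along with a backlog guarantee and an $\Omega(1/\epsilon)$ converse. Work in [8] gives $O(1/\epsilon)$ for locally polyhedral problems with a unique multiplier, if averaging starts after a transient. Li and Zhang [9] obtain constant regret for finite resource allocation problems without nondegeneracy. These works do not treat a general controlled Markov chain or variable frames.

Closest in method is Jiang and Ye [10], who obtain instance-dependent sample complexity $O(\epsilon^{-1}\log^2(1/\epsilon))$ for discounted tabular problems under a Slater condition. We follow their plan of first identifying the structure of the optimal solution and then solving the resulting equations. We identify a whole optimal face rather than a basis, and we cancel the estimation bias rather than re-solving on every step.

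Our bias correction adapts the half-sample jackknife of Quenouille [11]. Thresholding estimates to improve a pointwise rate is the idea of Hodges' estimator (see [12]). Optimistic relaxations of empirical programs are standard (see [13]). The need for nonstationary policies under sample path criteria is known from [14][15].

## II. The Linear Fractional Program

### A. Boundedness Assumptions and Rules

Let $g_l=y_l-c_lT$ and $d=K+L+2$. Collect the outcome of an action in the vector

$$z(k,\omega,\alpha)=(T,y_0,g_1,\ldots,g_L,P_1,\ldots,P_K)\in\mathbb R^d$$

and let $z[r]$ be its value on frame $r$. We assume that all entries lie in $[-b,b]$ for a known $b\ge1$, and that $T\ge T^{min}>0$. The coordinates of a vector $z$ are written $T(z)$, $y_0(z)$, and so on.

A *rule* for state $k$ is a measurable map $\sigma$ with $\sigma(\omega)\in\mathcal A(k,\omega)$. Its *mean* is $\mathbb E[z(k,\omega,\sigma(\omega))]$. Let $\Gamma_k$ be the closed convex hull of these means. We assume that for each $k$ and each $u\in\mathbb Z^d$ the controller has an approximate max-weight rule $\sigma_{k,u}$:

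$$u\cdot z(k,\omega,\sigma_{k,u}(\omega))\le\inf_{\alpha\in\mathcal A(k,\omega)}u\cdot z(k,\omega,\alpha)+1\quad\forall\omega\tag{3}$$

These rules do not depend on $p$. The system is *polyhedral* if they attain the infimum in (3) and every $\Gamma_k$ is a polytope.

Let $\mathcal H[r]$ be the history just before $\omega[r]$ is revealed, including $k[r]$. Every policy satisfies

$$\mathbb E[z[r]\mid\mathcal H[r]]\in\Gamma_{k[r]}\quad(w.p.1)\tag{4}$$

Indeed, applying (3) to large multiples of $u$ shows that $u\cdot\mathbb E[z[r]\mid\mathcal H[r]]\ge\min_{z\in\Gamma_{k[r]}}u\cdot z$ for all $u\in\mathbb Z^d$.

### B. The Optimal Ratio

Define $\theta^*$ by the following program over probability vectors $\pi$ and points $\zeta_k\in\Gamma_k$, where $z=\sum_k\pi_k\zeta_k$:

$$\text{Minimize: }\ y_0(z)/T(z)\qquad\text{Subject to: }\ g_l(z)\le0\ \ \forall l,\qquad P_k(z)=\pi_k\ \ \forall k\tag{5}$$

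*Assumption 1:* Program (5) is feasible.

The minimum is attained by compactness. By (4), no policy that meets the constraints has a smaller limiting ratio. Assumption 1 of [1] implies ours, and $\theta^*$ is at most the benchmark $ratio^{opt}$ used there.

### C. Finite Menus

The *menu* $I_m$ is the set of indices $i=(k,u)$ with $\|u\|_\infty\le2^m$. Rule $i$ has state $k(i)$ and mean $z_i$. Let $\Gamma_k^m$ be the convex hull of the means in $I_m$ that belong to state $k$.

*Lemma 1:* Every point of $\Gamma_k$ is within $\ell_\infty$ distance $(1+db)2^{-m}$ of $\Gamma_k^m$. In a polyhedral system, $\Gamma_k^m=\Gamma_k$ for all $k$ once $m$ is large.

*Proof:* The distance from $z$ to $\Gamma_k^m$ is $\max_{\|w\|_1\le1}\min_{z'\in\Gamma_k^m}w\cdot(z'-z)$. Given $w$, round $2^mw$ to the nearest integer vector $u$, and let $z'$ be the mean of $\sigma_{k,u}$. For $z\in\Gamma_k$, (3) gives $u\cdot(z'-z)\le1$. Thus $2^mw\cdot(z'-z)\le1+db$.

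Each vertex of a polytope is the unique minimizer for an open cone of directions, and this cone contains an integer vector. This proves the second claim. □

A *mixture* is a probability vector $x$ on a menu. Write $z(x)=\sum_ix_iz_i$, with coordinates $T(x),y_0(x),g_l(x),P_k(x)$. Write $x(k)$ and $x(B)$ for the mass that $x$ gives to a state $k$ and to a set of states $B$. Define

$$f(x)=y_0(x)-\theta^*T(x),\qquad h_k(x)=x(k)-P_k(x)$$
$$viol(x)=\max\{\max_lg_l(x),\ \max_k|h_k(x)|\},\qquad gap(x)=\max\{f(x),viol(x)\}$$

A mixture with $viol(x)=0$ gives a feasible point of (5), so it has $f(x)\ge0$. We call $x$ *optimal* if $gap(x)=0$.

For a polyhedral system, let $m^*$ be the least $m$ such that $\Gamma_k^m=\Gamma_k$ for all $k$. Let $I=I_{m^*}$ and $Z=(z_i)_{i\in I}$. Let $\mathcal O$ be the set of optimal mixtures on $I$, and let $\mathcal O_B=\{x\in\mathcal O:x(B)=1\}$. Every optimal solution of (5) is represented in $\mathcal O$.

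We use *Hoffman's bound* [16]. For every solvable finite system of linear equations and inequalities there is a constant $C$ such that any point violating each of them by at most $\epsilon$ is within $C\epsilon$ of a solution.

## III. Online Learning

This section treats the virtual system. Frames 0 and 1 are arbitrary. For $j\ge1$, *epoch* $j$ consists of frames $n,\ldots,2n-1$, where $n=2^j$ throughout. Put

$$\delta_j=6b\sqrt{dj/n},\qquad\eta_j=2\sqrt j\,\delta_j$$

Unless stated otherwise, constants may depend on the system and on $p$. We write $\tilde O(a_j)$ for a quantity bounded by $Cj^Ca_j$ for some constant $C$.

### A. Optimistic Estimates

At the start of epoch $j$, evaluate every rule of $I_j$ on the $n$ past events. Let $z_i'$ and $z_i''$ be the average outcomes over the first and second halves of the sample, and let $\hat z_i=(z_i'+z_i'')/2$. A hat on a function of $x$ means that $\hat z_i$ replaces $z_i$.

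Let $G_j$ be the event that all $z_i'$ and $z_i''$ are within $\delta_j$ of $z_i$ in every coordinate. Since $|I_j|\le d2^{3jd}$, Hoeffding's inequality gives

$$\Pr[G_j^c]\le4d^22^{3jd}e^{-9dj}\le n^{-4}\tag{6}$$

Let $\hat\theta$ be the value, and $x^\circ$ a solution, of the following program over mixtures on $I_j$:

$$\text{Minimize: }\ \hat y_0(x)/\hat T(x)\qquad\text{Subject to: }\ \widehat{viol}(x)\le2\delta_j\tag{7}$$

A mixture is *admissible* if $\widehat{viol}(x)\le\eta_j$ and $\hat y_0(x)-\hat\theta\hat T(x)\le\eta_j$. In particular, $x^\circ$ is admissible.

*Lemma 2:* On $G_j$, program (7) is feasible, $\hat\theta\le\theta^*+C_1\delta_j$, and every admissible mixture has $gap(x)\le C_1\eta_j$. The constant $C_1$ depends only on $b$ and $T^{min}$.

*Proof:* For $m=j$, the distance in Lemma 1 is at most $\min\{2b,2bd/n\}\le\delta_j$. Replace each $\zeta_k$ in an optimal solution of (5) by a nearest point of $\Gamma_k^j$. The resulting mixture has $\widehat{viol}\le2\delta_j$ and $\hat y_0-\theta^*\hat T\le2(1+|\theta^*|)\delta_j$. Since $|\theta^*|\le b/T^{min}$, the first two claims follow.

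An admissible $x$ has $viol(x)\le\eta_j+\delta_j$ and

$$f(x)\le\eta_j+(\hat\theta-\theta^*)\hat T(x)+(1+|\theta^*|)\delta_j$$

This gives the last claim. □

### B. Identifying the Optimal Face

Let $\hat m$ be the least $m\le j$ with the following property: each $\hat z_i$, $i\in I_j$, is within $\ell_\infty$ distance $2\delta_j$ of the convex hull of the estimates in $I_m$ for the same state. Let $\hat Z,Z',Z''$ be the arrays of estimates on $I_{\hat m}$.

For an array $Y$ of candidate means, let $A(Y)w=e_1$ denote the following equations in $w=(x,s_1,\ldots,s_L)$, with $Y$ in place of the true means:

$$\textstyle\sum_ix_i=1,\qquad g_l(x)+s_l=0\ \ \forall l,\qquad h_k(x)=0\ \ \forall k$$

For a set of states $B$, the procedure CENTER($B$) is:

- Take the admissible mixtures on $I_{\hat m}$ with $x(B)=1$, and extend each to a vector $w$ by $s_l=-\hat g_l(x)$. If there are none, report "empty." Otherwise let $S$ be the set of coordinates that exceed $\sqrt{\eta_j}$ in at least one such $w$.
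- Delete the columns of $A(\hat Z)$ outside $S$. Scan the rows in order, and keep a row if its Gram determinant with the rows already kept exceeds $\sqrt{\eta_j}$.
- Return the map $X_B$ defined as follows. Maximize $\sum_{q\in S}\log w_q$ over vectors $w$ supported on $S$ that satisfy the kept equations of $A(Y)w=e_1$. Let $X_B(Y)$ be the $x$ part of the maximizer.

*Lemma 3:* In a polyhedral system, the following hold on $G_j$ for all $j$ beyond a deterministic threshold.

(a) $\hat m=m^*$ and $|\hat\theta-\theta^*|=O(\delta_j)$.

(b) CENTER($B$) reports "empty" exactly when $\mathcal O_B$ is empty. Otherwise it returns a map that depends neither on $j$ nor on the sample. This map is infinitely differentiable near $Z$, and $X_B(Z)\in\mathcal O_B$. Its values near $Z$ are mixtures whose support is the union of the supports in $\mathcal O_B$.

*Proof:* (a) The index $m^*$ passes the test on $G_j$. For each $m<m^*$, some mean in $I$ has positive distance from the corresponding $\Gamma_k^m$. The test fails for $m$ once this distance exceeds $4\delta_j$.

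Some mixture on $I$ has the same state masses and the same value of $z(\cdot)$ as $x^\circ$. Its violation is at most $3\delta_j$. By Hoffman's bound it is within $O(\delta_j)$ of a mixture with zero violation. Hence $f(x^\circ)\ge-O(\delta_j)$, and so $\hat\theta\ge\theta^*-O(\delta_j)$. Lemma 2 gives the other direction.

(b) If $\mathcal O_B$ is empty, $gap$ has a positive minimum over the mixtures on $I$ with $x(B)=1$. By Lemma 2, none of them is admissible for large $j$.

Otherwise, extend $\mathcal O_B$ to a polytope $W$ by $s_l=-g_l(x)$. By part (a) and $\delta_j=o(\eta_j)$, every member of $\mathcal O_B$ is admissible. Its estimated slacks are within $\delta_j$ of the true ones. Conversely, every $w$ in the first step violates the linear description of $W$ by $O(\eta_j)$, so it is within $O(\eta_j)$ of $W$. Since $\eta_j=o(\sqrt{\eta_j})$ and $\sqrt{\eta_j}\to0$, the set $S$ is eventually the union of the supports in $W$.

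Each Gram determinant is a polynomial in the means and is estimated to within $O(\delta_j)$. The second step therefore keeps exactly the rows of the restricted matrix $A(Z)$ that are independent of their predecessors. These include the first row. The full system is solvable, so the kept equations imply the others.

Choose $\bar w\in W$ with support $S$. If $w\ge0$ is supported on $S$ and solves the kept equations at $Z$, then $\bar w+\epsilon(\bar w-w)$ is nonnegative and solves them for small $\epsilon>0$. Its $f$ value is nonnegative, which forces $f(x)\le0$. Thus $W$ is exactly the set of these $w$.

The maximizer at $Z$ therefore exists, is unique, and is positive on $S$. With $A$ denoting the kept submatrix, it is characterized by $1/w_q=(A^\top\lambda)_q$ and $Aw=e_1$. The Jacobian of these equations in $(w,\lambda)$ is nonsingular, because $A$ has full row rank and the objective has a negative definite Hessian. The implicit function theorem gives a smooth positive solution for $Y$ near $Z$. By strict concavity this solution is the unique maximizer. □

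### C. Cancelling the Bias

A smooth function of $\hat Z$ has bias $O(1/n)$, which would sum to $O(\log R)$ over $R$ frames. The next lemma removes this term. It includes a map $\Phi$ that describes the mixture actually produced when $v$ is requested. In the virtual system $\Phi(Y,v)=v$.

*Lemma 4:* Consider a polyhedral system. Let $X_j$ be maps on a fixed neighborhood of $Z$ that are bounded, with their derivatives up to order 3, uniformly in $j$. Let $x_j=X_j(Z)$. Let $\Phi(Y,v)$ and its derivatives up to order 3 be $\tilde O(1)$ on a ball of radius $1/(Cj^C)$ around $(Z,x_j)$. Suppose a linear subspace $\mathcal L$ contains $x_j$ and all values $\Phi(Z,v)$, and that $\Phi(Z,v)=v$ for $v\in\mathcal L$ in this ball. With $\Psi(Y)=\Phi(\hat Z,X_j(Y))$, define

$$v_j=X_j(\hat Z)+\Psi(\hat Z)-\tfrac12\Psi(Z')-\tfrac12\Psi(Z'')\tag{8}$$

Then, for large $j$, we have $v_j=x_j+\tilde O(n^{-1/2})$ on $G_j$, and

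$$\mathbb E[1_{G_j}\Phi(Z,v_j)]=x_j+\tilde O(n^{-3/2})\tag{9}$$

*Proof:* Define $D=\hat Z-Z$ and $\Delta=(Z'-Z'')/2$ on the fixed menu $I$. Both are bounded, and both are $\tilde O(n^{-1/2})$ on $G_j$. The two half samples are independent and unbiased. So $\mathbb E[D]=0$, and $D$ and $\Delta$ have the same matrix of second moments.

Let $F(Y)=\Phi(Z,X_j(Y))$. Let $\Lambda$ and $Q$ be the linear and quadratic terms of its Taylor expansion at $Z$. Since $F$ takes values in $\mathcal L$, so does $Q$.

Now work on $G_j$. The Hessian of $\Psi$ at $\hat Z$ differs from that of $F$ at $Z$ by $\tilde O(n^{-1/2})$. Expanding $\Psi(\hat Z\pm\Delta)$ in (8) gives

$$v_j=X_j(\hat Z)-Q(\Delta)+\tilde O(n^{-3/2})$$

This proves the first claim. The derivative of $\Phi(Z,\cdot)$ at $x_j$ is the identity on $\mathcal L$, and its derivative at $X_j(\hat Z)$ differs from that at $x_j$ by $\tilde O(n^{-1/2})$. Hence

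$$\Phi(Z,v_j)=F(\hat Z)-Q(\Delta)+\tilde O(n^{-3/2})=x_j+\Lambda D+Q(D)-Q(\Delta)+\tilde O(n^{-3/2})$$

The term $\Lambda D+Q(D)-Q(\Delta)$ has mean zero and is always $\tilde O(1)$. By (6), inserting the factor $1_{G_j}$ changes the expectation by $\tilde O(n^{-4})$. □

### D. Algorithm 1

At the start of each epoch:

- Solve (7). If it is infeasible, act arbitrarily for this epoch.
- Compute $\hat m$, let $X$ be the output of CENTER($\{1,\ldots,K\}$), and form $v_j=2X(\hat Z)-\frac12X(Z')-\frac12X(Z'')$.
- Select $v_j$ if it is defined and is an admissible mixture. Otherwise select $x^\circ$.

On each frame of the epoch, draw $i$ from the selected mixture and set $k[r]=k(i)$. Then observe $\omega[r]$ and apply rule $i$.

### E. Performance Theorem for Algorithm 1

*Theorem 1:* Suppose Assumption 1 holds. On the virtual system, Algorithm 1 satisfies:

(a) For all $R\ge2$, with a constant $C_0$ that depends only on $b$ and $T^{min}$,

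$$err[R]\le C_0\sqrt{K+L+2}\ \frac{\log R}{\sqrt R}$$

(b) It is pathwise optimal.

(c) If the system is polyhedral, there is a constant $C$, depending on the system and on $p$, such that $err[R]\le C/R$ for all $R\ge1$.

The algorithm is not told $R$, $p$, or whether the system is polyhedral. Parts (a) and (b) cover arbitrary event and action sets. Part (c) is the main improvement: the expected total excess penalty and the expected total constraint violation stay bounded for all time.

*Proof:* (Theorem 1 parts (a) and (b)) Given the samples, the means of $y_0[r]-\theta^*T[r]$, $g_l[r]$, and $\pm h_k[r]$ are at most the gap of the selected mixture. On $G_j$ this mixture is admissible, so its gap is at most $C_1\eta_j$. By (6), the events $G_j^c$ contribute a total bounded in terms of $b$ and $T^{min}$. Also,

$$\sum_{j\le\log_2R}2^j\eta_j\le42\,b\sqrt{dR}\,\log_2R$$

Dividing by $R\min\{1,T^{min}\}$ proves (a).

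By the Borel–Cantelli lemma, $G_j$ holds for all large $j$ with probability 1. Since $\eta_j\to0$, the strong law for bounded martingale differences proves (b). □

*Proof:* (Theorem 1 part (c)) Let $x^*=X(Z)\in\mathcal O$. By Lemma 3, on $G_j$ with $j$ large, $v_j$ sums to 1, vanishes outside the support of $x^*$, and is within $O(\delta_j)$ of $x^*$. It is therefore a mixture. It is admissible, because $|\hat\theta-\theta^*|=O(\delta_j)$ and $\delta_j=o(\eta_j)$. So it is selected.

Apply Lemma 4 with $X_j=X$, $\Phi(Y,v)=v$, and $\mathcal L=\mathbb R^I$. On each frame of epoch $j$, the expectations of $y_0[r]-\theta^*T[r]$, $g_l[r]$, and $\pm h_k[r]$ are then at most $\tilde O(n^{-3/2})$. Their sums over the first $R$ frames are at most a constant plus $\sum_jCj^C2^{-j/2}$, which is finite. □

## IV. Markov Implementation

We now treat the actual system, which is assumed polyhedral throughout this section.

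### A. Optimal Classes

Let $x^*=X(Z)$ as above. Its support $S^*$ is the union of the supports in $\mathcal O$. For a vector $v$ that is positive exactly on $S^*$, the *policy of $v$* uses rule $i$ with probability $v_i/v(k)$ in state $k=k(i)$.

All these policies have the same transition graph. It has an edge $k\to k'$ exactly when $\pi_kP_{k'}(\zeta_k)>0$ in some optimal solution of (5). The state masses of $x^*$ are stationary for the policy of $x^*$, so the graph is a disjoint union of closed irreducible classes. We call them the *optimal classes*. The system is *concentrated* if $\mathcal O_{\mathcal C}$ is nonempty for some optimal class $\mathcal C$, and *split* otherwise. The example of Section I-B is split.

*Assumption 2:* Every state of an optimal class can be reached from every state, along steps $k\to k'$ for which some $z\in\Gamma_k$ has $P_{k'}(z)>0$.

This holds in every communicating system.

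A class $\mathcal C$ of period $per(\mathcal C)$ divides into $per(\mathcal C)$ cyclic subclasses, which we call *cells*. They have equal mass under a stationary law. Write $a+t$ for the cell reached from cell $a$ after $t$ steps. Write $x|B$ for the mixture $x$ conditioned on a set of states $B$.

For $i\in S^*$ with $k=k(i)\in\mathcal C$, define

$$\Phi(Y,v)_i=v(\mathcal C)\,\mu_k\,v_i/v(k)\tag{10}$$

where $\mu$ is the stationary law on $\mathcal C$ of the policy of $v$ when the means are $Y$. The Markov chain tree theorem [17] states that $\mu_k$ is proportional to the sum, over spanning trees directed toward $k$, of the product of the transition probabilities on the tree. We use this rational formula to define $\Phi$ for all $Y$ near $Z$.

### B. The Dynamic Algorithm (Algorithm 2)

Each frame is declared a *working* frame or a *travel* frame before its event is seen. Epochs and samples now count only working frames. A single uniform variable $U$ on $[0,1)$ is drawn at time 0. The events of the working frames are then i.i.d. with law $p$ and independent of $U$.

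A *trip* to a state uses uniformly random rules of $I_{\hat m}$ for the current state until the destination is reached. In epoch $j$ a trip is cut off after $n$ frames.

At the start of epoch $j$:

1) Compute $X$ as in Algorithm 1. Compute the classes and cells from the support of $X(\hat Z)$ and the positive transition entries of $\hat Z$.

2) Run CENTER($\mathcal C$) on the classes in a fixed order, and let $X^\dagger$ be the first map returned. If all report "empty," set $X^\dagger=X$. Put $X_j=(1-1/j)X^\dagger+X/j$, and compute $v_j$ from (8) and (10).

3) Divide $[0,1)$ into consecutive intervals, one per cell in a fixed order. A cell of $\mathcal C$ gets length $v_j(\mathcal C)/per(\mathcal C)$. Let $a_j$ be the cell whose interval contains $U$, and let $a=a_j+n$.

4) The *layout* of a mixture $v$ divides $[0,1)$ into consecutive intervals of lengths $v(k)/v(a)$ for $k\in a$. If the current state is in $a$ and has positive mass under $v_{j-1}$, draw $U'$ uniformly from its interval in the layout of $v_{j-1}$. Otherwise draw $U'$ uniformly from $[0,1)$. Make a trip to the state whose interval in the layout of $v_j$ contains $U'$.

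5) Follow the policy of $v_j$ for $n$ working frames.

If a step is undefined, if $v_j$ is not a mixture with the support of $X(\hat Z)$, or if a trip is cut off, the epoch is finished with arbitrary working frames.

*Algorithm 2′* takes a nondecreasing integer sequence $1\le\psi_j\le j$ with $\psi_j\to\infty$. It differs only in epochs where all classes report "empty." In such an epoch, divide $[0,1)$ into intervals of lengths $v_j(\mathcal C)$. Assign working frame $n+t$ to the class whose interval contains the fractional part of $U+\psi_jt/n$. Follow the policy of $v_j$, and make a trip to a fixed state of the assigned class whenever the current state lies outside that class.

The term $X/j$ keeps the chain irreducible on each class. Steps 3 and 4 carry the law of the state from one epoch to the next while rarely making a trip.

### C. Performance of Algorithm 2

*Theorem 2:* Suppose the system is polyhedral and Assumptions 1 and 2 hold. On the actual system, from any initial state:

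(a) Algorithm 2 has $err[R]=O(1/R)$.

(b) If the system is concentrated, Algorithms 2 and 2′ are convergent and pathwise optimal, and both have $err[R]=O(1/R)$.

(c) If the system is split, Algorithm 2′ is convergent and pathwise optimal, and $err[R]=O\big(\frac1R\sum_{j\le\log_2R}\psi_j\big)$.

Given a positive function $\rho$ with $R\rho(R)/\log R\to\infty$, let $\psi_j$ be $\lfloor\inf_{R\ge2^j}R\rho(R)/\log_2R\rfloor$, clipped to $[1,j]$. Part (c) then gives $err[R]=O(\rho(R))$.

We first record three facts for large $j$. Earlier epochs have bounded length and affect only constants.

*Bias.* A transition entry that is zero in $Z$ is zero in $\hat Z$ with probability 1. A positive entry stays positive on $G_j$. By Lemma 3, the classes, the cells, and $X^\dagger$ are therefore correct on $G_j$. Put $x^\dagger=X^\dagger(Z)$. The target $x_j=(1-1/j)x^\dagger+x^*/j$ is optimal, satisfies $x_j\ge x^*/j$, and has

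$$\|x_j-x_{j-1}\|_1=O(1/j^2)\tag{11}$$

All denominators in (10) and in the tree formula are at least $1/(Cj^C)$ at $(Z,x_j)$. So $\Phi$ has the derivative bounds required by Lemma 4. Let $\mathcal L=\{v\in\mathbb R^{S^*}:h_k(v)=0\ \forall k\}$. Stationarity gives $\Phi(Z,v)\in\mathcal L$. Uniqueness of the stationary law on each class gives $\Phi(Z,v)=v$ for positive $v\in\mathcal L$. Thus Lemma 4 applies. Since $\Phi$ preserves total mass, $v_j$ is a mixture with support $S^*$ on $G_j$. Both $v_j$ and $\Phi_j=\Phi(Z,v_j)$ equal $x_j+\tilde O(n^{-1/2})$ there.

*Travel.* On $G_j$ the menu spans every $\Gamma_k$. By Assumption 2, the duration of a trip then has a geometric tail, uniformly in $j$ and the past. An epoch has at most $Kj+1$ trips. Call the epoch *regular* if $G_j$ holds and no trip is cut off. This fails with probability $O(n^{-4})$.

*Mixing.* There is an integer $\ell$ such that any two states of a cell are joined by a path of length exactly $\ell$. On $G_j$, such a path has probability at least $(\kappa/j)^\ell$ for a constant $\kappa>0$. Start the policy of $v_j$ anywhere in a cell $a$. By Doeblin's coupling, the law of the rule used $t$ frames later is within $\ell_1$ distance

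$$2\big(1-(\kappa/j)^\ell\big)^{\lfloor t/\ell\rfloor}\tag{12}$$

of $\Phi_j|(a+t)$. This is at most $n^{-2}$ for $t\ge t_j=j^{\ell+2}$. In a split system $x_j=x^*$, so $\kappa/j$ can be replaced by a constant.

*Lemma 5:* Consider Algorithm 2, or Algorithm 2′ on a concentrated system. The law of the destination in Step 4 is within $\tilde O(n^{-1/2})$ of $(x_j(k))_k$. The destination differs from the current state with probability $O(1/j^2)$.

*Proof:* Consider first an ideal experiment. Compute cells $a^*_{j-1}$ and $a^*_j$ from $U$ by Step 3, using $x_{j-1}$ and $x_j$. Draw the current state from $x_{j-1}|(a^*_{j-1}+n)$. Then perform Step 4 with $x_{j-1}$, $x_j$, and $a=a_j^*+n$.

Given $U$, the variable $U'$ is uniform, whether or not the two cells agree. So the destination has conditional law $x_j|a$. Each cell is selected with probability equal to its $x_j$ mass, so the destination has law $(x_j(k))_k$.

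The two cells differ with probability at most $K\|x_j-x_{j-1}\|_1$. If they agree, a move requires $U'$ to lie between corresponding endpoints of the two layouts. This has conditional probability at most $2K\|x_j-x_{j-1}\|_1/x_j(a)$. Multiply by $x_j(a)$, sum over cells, and use (11). The ideal experiment moves with probability $O(1/j^2)$.

Now compare with the algorithm. On $G_{j-1}\cap G_j$, all endpoints in Steps 3 and 4 are within $\tilde O(n^{-1/2})$ of their ideal values. Hence $a_{j-1}=a^*_{j-1}$ and $a_j=a_j^*$ except with probability $\tilde O(n^{-1/2})$.

Condition on the history before the first working frame of epoch $j-1$, which includes $U$. If that epoch is regular, (12) shows that its final state has law within $\tilde O(n^{-1/2})$ of $x_{j-1}|(a_{j-1}+n)$. So the joint law of $U$ and the current state is within $\tilde O(n^{-1/2})$ of the ideal law in total variation.

Each ideal layout interval has length at least a constant times $1/j$. So on $G_{j-1}\cap G_j\cap\{a_j=a_j^*\}$, the law of the destination given the entire past is within $\tilde O(n^{-1/2})$ of its ideal law given $U$ and the current state. The joint law of the current state and the destination is thus within $\tilde O(n^{-1/2})$ of the ideal one. Both claims follow. □

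*Proof:* (Theorem 2 part (a)) Consider working frame $n+t$ of epoch $j$.

Suppose $t<t_j$. By Lemma 5, the starting law is within $\tilde O(n^{-1/2})$ of a stationary law for the policy of $x_j$. On $G_j$, each step differs from a step of that policy by $\tilde O(n^{-1/2})$ in total variation. Since $t_j=\tilde O(1)$, the expected outcome is $z(x_j)+\tilde O(n^{-1/2})$.

Suppose $t\ge t_j$. By (12), the expected outcome is

$$\mathbb E\big[1_{G_j}\,z\big(\Phi_j|(a_j+n+t)\big)\big]+O(n^{-2})$$

The samples determine $G_j$ and $v_j$, and are independent of $U$. Given the samples, $a_j+n+t$ equals a given cell of $\mathcal C$ with probability $v_j(\mathcal C)/per(\mathcal C)$. This is exactly the mass of that cell under $\Phi_j$. Averaging over $U$ therefore removes the conditioning on the cell. By (9), the expected outcome is $z(x_j)+\tilde O(n^{-3/2})$.

So the first $t$ working frames of the epoch have expected total outcome $tz(x_j)+\tilde O(n^{-1/2})$, for every $t\le n$. These errors are summable over $j$.

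By Lemma 5 and (6), the expected travel time in epoch $j$ is $O(1/j^2)$, which is also summable. The total outcomes of the first $R$ frames and of the first $R$ working frames differ, in each coordinate, by at most $2b$ times the travel time in epochs $j\le\log_2R$. Hence $\sum_{r<R}\mathbb E[z[r]]$ is within $O(1)$ of a sum of $R$ vectors $z(x)$ with $x\in\mathcal O$. Each of these has $f=0$ and $g_l\le0$, so $err[R]=O(1/R)$. □

*Proof:* (Theorem 2 parts (b) and (c)) The error bound in (b) follows from the same proof, since Lemma 5 covers both algorithms.

For the error bound in (c), condition on $U$ and on samples in $G_j$. The epoch consists of at most $K\psi_j+1$ *runs*, each assigned to one class. By (12) with a constant in place of $\kappa/j$, the first $t$ frames of a run in $\mathcal C$ have expected outcome $tz(\Phi_j|\mathcal C)+O(1)$. Given only the samples, each frame is assigned to $\mathcal C$ with probability $v_j(\mathcal C)=\Phi_j(\mathcal C)$. By (9), the first $t$ working frames of the epoch have expected outcome $tz(x^*)+O(\psi_j)$. The expected travel time is also $O(\psi_j)$. Summing over epochs proves the bound.

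It remains to treat sample paths. In case (b), regard the whole epoch as one run. Cut a run in $\mathcal C$ into blocks of $\lceil\sqrt n\rceil$ frames. By (12), the conditional mean of a block sum is its length times $z(\Phi_j|\mathcal C)$, up to $O(t_j)$. Apply Azuma's inequality to the centered block sums. Except with probability $e^{-\Omega(n^{1/4})}$, all partial sums of the run are within $O(n^{7/8})$ of their length times $z(\Phi_j|\mathcal C)$.

By the Borel–Cantelli lemma, with probability 1 all late epochs are regular, satisfy this estimate on every run, and have no trip longer than $j^2$. Travel then occupies $o(R)$ of the first $R$ frames.

In case (b), $v_j\to x^\dagger$, which is supported on one class. The endpoints in Step 3 converge to finitely many fixed points, and $U$ avoids these with probability 1. So that class is selected in all late epochs. The first $t$ working frames of epoch $j$ then have total outcome $tz(x^\dagger)+o(n)$.

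In case (c), the number of the first $t$ working frames that are assigned to $\mathcal C$ is $tv_j(\mathcal C)+O(n/\psi_j+\psi_j)$. So these $t$ frames have total outcome $tz(x^*)+o(n)$.

Both estimates are uniform in $t\le n$. The sample average of $z[r]$ therefore converges to $z(x^\dagger)$ in case (b) and to $z(x^*)$ in case (c). Both mixtures are optimal. □

### D. Computation

The algorithms plan only $O(\log R)$ times, and their programs do not depend on the size of $\Omega$. However, the menus are exponential in $K+L$.

When the events and actions are finite and listed explicitly, Theorem 2(a) can be obtained without these menus. Treat $(k[r],\omega[r])$ as the state and $\omega[r+1]$ as the event of frame $r$. Take the actions, viewed as constant rules, as a fixed menu, and let their means generate the sets $\Gamma$. Balance forces the mass of $(k,\omega)$ to have the form $\pi_kp(\omega)$, so $\theta^*$ and Assumption 2 are preserved. The proofs apply to this fixed menu, with $d$ in $\delta_j$ taken at least as large as the new dimension and the menu size. Each epoch then solves polynomially many linear, linear fractional, and concave programs of polynomial size.

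## V. Converse Results

### A. Split Systems

*Theorem 3:* Suppose a polyhedral system satisfies Assumption 1 and is split. Consider any pathwise optimal policy on the actual system, possibly one that knows $p$. Then $\liminf_{R\to\infty}R\,err[R]/\log R>0$. If the policy is also convergent, then $R\,err[R]/\log R\to\infty$.

*Proof:* By (4), there is a mixture $x[r]$ on $I$, supported on state $k[r]$, with $z(x[r])=\mathbb E[z[r]\mid\mathcal H[r]]$. Take the one of least norm, and let $\bar x_R=\frac1R\sum_{r<R}x[r]$. Then $gap(\mathbb E[\bar x_R])\le b\,err[R]$. By Hoffman's bound, the mass of $\mathbb E[\bar x_R]$ outside $S^*$ is $O(err[R])$.

Call $r$ an *exit* if $k[r]$ and $k[r+1]$ do not lie in a common optimal class. Let $N(R)$ count the exits before $R$. Rules in $S^*$ never leave their class, so the conditional probability of an exit is at most the mass of $x[r]$ outside $S^*$. Thus

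$$\mathbb E[N(R)]\le CR\,err[R]\tag{13}$$

Pathwise optimality and the martingale strong law give $gap(\bar x_R)\to0$ with probability 1. So $\bar x_R$ approaches $\mathcal O$. Since the system is split and $\mathcal O$ is compact, there is a constant $\gamma\in(0,1)$ such that eventually $\bar x_R(\mathcal C)\le1-\gamma$ for every class. In particular, there are infinitely many exits.

Let $t-1$ and $t'-1$ be consecutive exits with $t'>t+1$. Frames $t,\ldots,t'-1$ lie in one class, so $t'-t\le(1-\gamma)t'$ for large $t$. Hence $t'\le t/\gamma$, and $\liminf N(R)/\log R\ge1/\log(1/\gamma)$. Fatou's lemma and (13) prove the first claim.

Now suppose the policy is convergent. With probability 1, $f(\bar x_R)$ and $g_l(\bar x_R)$ have nonpositive limits, and $h_k(\bar x_R)\to0$. Suppose that on such a path $t'\ge(1+\epsilon)t$ infinitely often, for some $\epsilon>0$. Each of the mixtures

$$\frac1{t'-t}\sum_{r=t}^{t'-1}x[r]=\frac{t'\bar x_{t'}-t\bar x_t}{t'-t}$$

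is supported on one class. The coefficients on the right are bounded and sum to 1, so $f$, $g_l$, and $h_k$ have the same limits along these mixtures as along $\bar x_R$. A limit point is then an optimal mixture on one class, which is a contradiction. Thus $t'/t\to1$, and $N(R)/\log R\to\infty$ with probability 1. Fatou's lemma and (13) prove the second claim. □

### B. Limits of Learning

Part (a) below is a simple version of the converse in [7], included for completeness. Part (b) combines a two-point bound, as in [4], with the category argument behind the uniform boundedness principle.

*Theorem 4:* The following hold for both the virtual and the actual system.

(a) There is a finite system on which every algorithm has, for some $p$, $err[R]\ge1/(8R)$ for all $R\ge2$.

(b) There is a system with one state, no constraints, two actions, and countably many events that has the following property. For every algorithm and every positive $\rho(R)=o(R^{-1/2})$, some fixed $p$ gives $\limsup_R err[R]/\rho(R)=\infty$. The same is true of a system with two events and infinitely many actions.

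*Proof:* (Theorem 4 part (a)) Let $K=2$, $L=0$, $T=1$, $\Omega=\{1,2\}$, and $y_0=1_{\{\omega\ne k\}}$. The action selects the next state. Let $p(1)$ be $1/4$ or $3/4$. Each frame in the worse state has expected excess penalty $1/2$, and no frame has negative expected excess. The state $k[1]$ is chosen from one sample, so for one of the two distributions it is the worse state with probability at least $1/4$. □

*Proof:* (Theorem 4 part (b)) Fix a distribution $\nu$ on the rationals of $[0,1]$ that gives each of them positive mass. The event is $(\xi,q)$, where $q\sim\nu$ and $\xi$ is an independent Bernoulli variable with mean $\beta$. The action is $\alpha\in\{0,1\}$, with $T=1+\alpha$ and $y_0=\xi+\alpha q$.

For $\theta\in[1/8,1/4]$, take $\beta=\theta+\mathbb E[(\theta-q)^+]$. This lies in $[1/8,1/2]$ and is 2-Lipschitz in $\theta$. Every policy satisfies

$$\mathbb E[y_0[r]-\theta T[r]]=\mathbb E\big[\,|q[r]-\theta|\cdot1\{\alpha[r]\ne1_{\{q[r]<\theta\}}\}\big]\tag{14}$$

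So $\theta^*=\theta$.

Fix an algorithm. For each $R$, its error $err_\theta[R]$ is continuous in $\theta$, because its expected totals are polynomials in $\beta$. If the claim fails, the closed sets $\{\theta:err_\theta[R]\le M\rho(R)\ \forall R\}$, for $M=1,2,\ldots$, cover $[1/8,1/4]$. By Baire's theorem one of them contains an open interval. Fix a rational $q_0$ in that interval.

For large $R$, the points $\theta_\pm=q_0\pm\epsilon$ with $\epsilon=1/(18\sqrt R)$ lie in the interval. The relative entropy between the corresponding laws of $\xi[0],\ldots,\xi[R-1]$ is at most $R(4\epsilon)^2/(7/64)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Given $q[r]=q_0$, the correct actions under $\theta_+$ and $\theta_-$ differ, so the two error probabilities sum to at least $1/2$. By (14) and $T\le2$,

$$err_{\theta_+}[R]+err_{\theta_-}[R]\ge\frac{\nu(q_0)}{72\sqrt R}\tag{15}$$

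This exceeds $2M\rho(R)$ for large $R$, which is a contradiction.

In the second system the event is $\xi$ alone. An action is a set $J$ of rationals, with $T=1+\nu(J)$ and $y_0=\xi+\sum_{q\in J}q\nu(q)$. Setting $\alpha=1_{\{q\in J\}}$ turns any algorithm for this system into one for the first system with the same expectations. The optimal ratio is again $\theta$, attained by $J=\{q<\theta\}$, so the conclusion carries over. □

If $\nu$ is a point mass at $q_0=3/16$, the system is finite and (15) still holds. So the constants in Theorems 1(c) and 2(a) cannot be uniform in $p$, and the dependence on $R$ in Theorem 1(a) is optimal up to the logarithm.

## References

[1] M. J. Neely. Online fractional programming for Markov decision systems. *Proc. Allerton Conf. on Communication, Control, and Computing*, 2011.

[2] L. J. Billera and B. Sturmfels. Fiber polytopes. *Annals of Mathematics*, vol. 135, 1992.

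[3] M. J. Neely. Opportunistic learning for Markov decision systems with application to smart robots. arXiv:2408.05322, 2024.

[4] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, vol. 22, 2021.

[5] M. J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

[6] K. Yu, S. Bae, and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

[7] M. J. Neely. Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs. arXiv:1411.4740, 2014.

[8] S. Supittayapornpong and M. J. Neely. Time-average stochastic optimization with non-convex decision set and its convergence. arXiv:1412.4509, 2014.

[9] M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

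[10] J. Jiang and Y. Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324, 2024.

[11] M. H. Quenouille. Approximate tests of correlation in time-series. *Journal of the Royal Statistical Society B*, vol. 11, 1949.

[12] L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, vol. 1, 1953.

[13] S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *Proc. ACM Conf. on Economics and Computation*, 2014.

[14] K. W. Ross and R. Varadarajan. Markov decision processes with sample path constraints: The communicating case. *Operations Research*, vol. 37, 1989.

[15] W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

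[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, vol. 49, 1952.

[17] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics and Probability Letters*, vol. 8, 1989.
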